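# The maximal error of the nonparametric MLE of the incubation time distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonparametric maximum likelihood estimator (MLE) $\hat G_n$ in the continuous incubation time model of Groeneboom (2021), where exposure times can be arbitrarily short. The exposure time is assumed to have a Lipschitz density with $f_E(0)>0$. The incubation time density $g_0$ is assumed to be a bounded beta density on a finite interval, multiplied by a positive Lipschitz function. We prove that
$$\frac{\sqrt n}{\log n}\,\sup_t|\hat G_n(t)-G_0(t)|\ \longrightarrow\ \frac1\pi\sqrt{\frac{\max g_0}{2f_E(0)}}\qquad\text{in probability.}$$
The convergence is uniform over all densities within relative distance $(\log n)^{-3}$ of $g_0$, and over these neighborhoods no estimator attains a smaller constant. The unsmoothed MLE is therefore locally asymptotically minimax in the supremum norm, including the constant. It also gives simultaneous confidence bands whose width is optimal to first order over the same neighborhoods.

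## 1 Introduction

A person is exposed during an interval $[0,E]$ and is infected at a time uniformly distributed on this interval. Symptoms appear after an independent incubation time with distribution function $G$. Only $E$ and the time $S$ of onset are recorded. For $n$ independent pairs the log likelihood is
$$\ell(G)=\sum_{i=1}^n\log\{G(S_i)-G(S_i-E_i)\}.\tag{1}$$
Backer et al. (2020) fitted parametric families to such data on travelers from Wuhan. Groeneboom (2021) proposed to maximize (1) over all distribution functions with $G(0)=0$. We write $\hat G_n$ for any maximizer. In his continuous model, $E$ is uniform on $[0,30]$ and $G$ is a Weibull distribution truncated to $[0,20]$. He left the asymptotic behavior of $\hat G_n$ open and expected Chernoff's limit distribution.

For exposure times bounded away from zero, Groeneboom (2024a) obtained Chernoff's limit at a fixed point, with rate $n^{1/3}$; see also Groeneboom and Jongbloed (2025). The normalizing constant there contains an integral that diverges if $f_E(0)>0$, so the original model is not covered. Data rounded to days lead to a finite-dimensional problem, treated in Groeneboom (2024b). Kernel methods for deconvolution with varying error distributions are studied by Delaigle and Meister (2008).

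To judge a parametric fit, or to read off several probabilities at once, one needs to know how far the whole curve $\hat G_n$ can be from the truth, and whether another estimator would do better. For direct observations this is answered by Kolmogorov's theorem and by Dvoretzky, Kiefer and Wolfowitz (1956). For Grenander-type estimators the maximal error has order $(\log n/n)^{1/3}$ (Durot et al., 2012). Exact minimax constants for the supremum norm go back to Korostelev (1993), where they are attained by estimators tuned to a smoothness class. We know of no corresponding result for the incubation time model.

We answer both questions under conditions (A1) and (A2) of Section 3, which include Groeneboom's continuous model.

1. The maximal error of the MLE over the whole line is asymptotic to an explicit constant times $n^{-1/2}\log n$ (Theorem 1).
2. No estimator improves this constant uniformly over shrinking neighborhoods of the true density (Theorem 2).
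3. The constant can be estimated, which gives confidence bands (Section 4).

A heuristic explains the rate. Near a point $t$, the short exposure intervals give a perturbation $\phi$ of $G_0$ the Fisher information
$$\frac{f_E(0)}{g_0(t)}\iint_{x<x'}\frac{\{\phi(x')-\phi(x)\}^2}{(x'-x)^2}\,dx\,dx'.$$
The inverse of this form has a logarithmic kernel. So $\sqrt n(\hat G_n-G_0)$ should resemble a logarithmically correlated field, cut off at distance $n^{-1/2}$. The difficulty is that the MLE is far from linear at that distance.

The centered eigenvalue counting function of a random Hermitian matrix is such a field too, and Theorem 1 is an analogue of the rigidity theorem of Claeys et al. (2021). From random matrix theory we borrow the use of loop equations (Johansson, 1998), Stieltjes transforms and harmonic extensions. The proofs are in the Appendix.

## 2 The self-consistency equations of the nonparametric maximum likelihood estimator

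Suppose that $G$ has a density which is positive on $(0,M_1)$ and zero elsewhere. Put
$$U_i=G(S_i-E_i),\qquad V_i=G(S_i).$$
Let $P$ be the law of $(U_i,V_i)$ and $\mathbb P_n$ their empirical measure. Let $H$ be the distribution function of the image of $d\hat G_n$ under $G$.

We have $\hat G_n(S_i)=1$ if $S_i\ge M_1$. Otherwise, moving the mass beyond the smallest such $S_i$ to that point would increase (1). Hence $H(U_i)=\hat G_n(S_i-E_i)$, $H(V_i)=\hat G_n(S_i)$, and
$$\sup_t|\hat G_n(t)-G(t)|=\sup_{0\le u\le1}|H(u)-u|.$$

Differentiating (1) in the direction of a point mass gives
$$T(u):=\mathbb P_n\frac{1_{\{U<u\le V\}}}{H(V)-H(U)}\le1,\qquad 0<u\le1.\tag{2}$$
Since $\int T\,dH=1$, equality holds $H$-almost everywhere. These are the self-consistency equations (Turnbull, 1976).

Write $[\phi](u,v)=\{\phi(v)-\phi(u)\}/(v-u)$. For almost all $y\in(0,1)$ we have $T(H^{-1}(y))=1$. Multiplying by $\phi'(y)$ and integrating, we get, for every smooth $\phi$,
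$$\mathbb P_n[\phi]\bigl(H(U),H(V)\bigr)=\phi(1)-\phi(0)=P[\phi](U,V).\tag{3}$$
The second equality follows in the same way from $P\{1_{\{U\le u\le V\}}/(V-U)\}=1$, which holds for all $u\in[0,1]$.

The small denominators of (2) have disappeared in (3). Moreover, for $\phi(u)=1/(u-z)$ the divided difference factorizes as $-\phi(u)\phi(v)$. Thus (3) is locally a quadratic equation for a Stieltjes transform, like the first loop equation of a random matrix.

## 3 The maximal error in the continuous model

We use the following conditions.

**(A1)** The density of $G_0$ is $g_0(x)=x^{\alpha-1}(M_1-x)^{\beta-1}\tilde g(x)$ on $[0,M_1]$ and zero elsewhere. Here $\alpha,\beta\ge1$, and $\tilde g$ is Lipschitz and strictly positive on $[0,M_1]$.

**(A2)** The exposure time is positive. On $[0,M_1]$ its distribution has a Lipschitz density $f_E$, with $\kappa:=f_E(0)>0$.

Let $\mathcal G_n$ be the set of distribution functions whose density satisfies $|g-g_0|\le(\log n)^{-3}g_0$. No smoothness of $g$ is required. For a compact interval $J\subset[0,M_1]$ of positive length, put
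$$\gamma_n=\frac{\log n}{\sqrt n},\qquad c(J)=\frac1\pi\sqrt{\frac{\max_Jg_0}{2\kappa}},\qquad c_0=c([0,M_1]).$$

**Theorem 1.** *Assume (A1) and (A2). For every $\tau>0$,*
$$\sup_{G\in\mathcal G_n}\Pr\nolimits_G\Bigl\{\Bigl|\gamma_n^{-1}\sup_{t\in\mathbb R}|\hat G_n(t)-G(t)|-c_0\Bigr|>\tau\Bigr\}\to0.$$
*If $J\subset(0,M_1)$, then $\gamma_n^{-1}\sup_J(\hat G_n-G)$ and $\gamma_n^{-1}\sup_J(G-\hat G_n)$ both converge to $c(J)$ in the same sense.*

**Theorem 2.** *Assume (A1) and (A2). For $J\subset[0,M_1]$ and every $c<c(J)$,*
$$\inf_{\tilde G_n}\ \sup_{G\in\mathcal G_n}\Pr\nolimits_G\Bigl\{\sup_J|\tilde G_n-G|>c\gamma_n\Bigr\}\to1.$$
*The infimum is over all estimators, which may use knowledge of $g_0$ and of the distribution of $E$.*

In the simulation model of Groeneboom (2021) we have $\kappa=1/30$ and $c_0\approx0.50$. In that model $n^{1/3}(\hat G_n-G_0)$ therefore tends to zero uniformly, in probability. Integration by parts also shows that the random error of his density estimate, with bandwidth of order $n^{-1/7}$, is $O_p(n^{-5/14}\log n)$. So the limit at rate $n^{2/7}$ in his Theorem 1 is degenerate.

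## 4 Data-adaptive confidence bands

Define
$$\hat g_n(t)=\frac{\hat G_n(t+n^{-1/4})-\hat G_n(t-n^{-1/4})}{2n^{-1/4}},\qquad \hat\kappa_n=\frac{\#\{i:E_i\le n^{-1/4}\}}{n^{3/4}},\qquad \hat c_n=\frac1\pi\sqrt{\frac{\sup\hat g_n}{2\hat\kappa_n}}.$$

**Corollary.** *Assume (A1) and (A2), and let $0<\tau<1$.*

*(i) Uniformly over $\mathcal G_n$, the band $\hat G_n\pm(1+\tau)\hat c_n\gamma_n$ contains $G$ with probability tending to one. The band $\hat G_n\pm(1-\tau)\hat c_n\gamma_n$ does so with probability tending to zero.*

*(ii) Suppose a band has coverage probability at least $p>0$ throughout $\mathcal G_n$. Then, under some $G\in\mathcal G_n$, its maximal half-width exceeds $(1-\tau)c_0\gamma_n$ with probability at least $p-o(1)$.*

*Proof.* By Theorem 1, $\hat g_n$ differs from the corresponding moving average of $g$ by $O_p(n^{1/4}\gamma_n)$, uniformly in $t$. Also $\hat\kappa_n\to\kappa$ in probability. So $\hat c_n\to c_0$ in probability, and Theorem 1 gives (i). For (ii), apply Theorem 2 to the midpoint of the band. ∎

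## 5 Concluding remarks

Under (A1) and (A2), the MLE estimates the whole distribution function within a logarithmic factor of the parametric rate. It attains the local minimax constant without a bandwidth and without knowledge of the exposure time distribution.

The results are of first order. We do not obtain a nondegenerate limit law for the maximal error, so the bands have limiting coverage one, not a prescribed level such as 95%. The convergence may be slow. Theorem 2 does not exclude that smoothing helps over classes with additional smoothness. Finally, the theory concerns exactly recorded times and does not apply to data rounded to days.

## 6 Appendix

### 6.1 Notation and basic bounds

A change of time unit does not affect $c(J)$, so we take $M_1=1$. In the proof of Theorem 1, $G=G_n\in\mathcal G_n$ is an arbitrary sequence, which gives the uniformity. A subscript $0$ on $P,Q,\Pi,w$ refers to $G_0$. The positive constants $c,C$ may change from line to line, and $\|\cdot\|$ is the supremum norm. Put
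$$\rho=(\log n)^{-3},\qquad \varepsilon_n=\sqrt{\log n/n}=o(\gamma_n),\qquad Q=G^{-1},\qquad q=Q_0',$$
$$d(y)=\min(y,1-y),\qquad \Lambda(y)=-\log\{Q_0(y)(1-Q_0(y))\}>1,\qquad r(y)=d(y)/\Lambda(y).$$
By (A1),
$$q(u)\asymp u^{1/\alpha-1}(1-u)^{1/\beta-1}\ge1,\qquad |q'|\le Cq/d,\qquad \Lambda\asymp\log(1/d),$$
and $r$ is Lipschitz. Since $|G-G_0|\le\rho\,d(G_0)$, we also have $Q'=(1+O(\rho))q$. Local arguments are written for $y\le1/2$. Those for $y>1/2$ are their mirror images.

Let $\Pi$ be the sum of the laws of $(U,V)$ and $(V,U)$. The pair $(E,S)$ has law $e^{-1}\{G(s)-G(s-e)\}\,ds\,dF_E(e)$. So for $0<u<1$ we have $\Pi(du,dv)=du\,\Pi_u(dv)$, where $\Pi_u$ has density
$$w(u,v)=f_E(|Q(v)-Q(u)|)\,\frac{Q'(u)Q'(v)}{[Q](u,v)},\qquad 0<v<1.$$
It also has atoms $uQ'(u)K(Q(u))$ at $0$ and $(1-u)Q'(u)K(1-Q(u))$ at $1$, where
$$K(x)=\int_x^\infty e^{-1}dF_E(e)=\kappa\log(1/x)+O(1),\qquad 0<x\le1.$$
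We need three properties of $\Pi$.

**(a)** For $u<s<1$,
$$\int_{v>s}\frac{\Pi_u(dv)}{|v-u|}=Q'(u)K(|Q(s)-Q(u)|).$$
The same holds for the integral over $v<s$ if $0<s<u$. Consequently $\mathrm{p.v.}\!\int(v-u)^{-1}\Pi_{0,u}(dv)=0$.

**(b)** On $[y/2,3y/2]^2$, the function $w_0$ has Lipschitz constant $O(q(y)/d(y))$, and $|w-w_0|\le C\rho q(y)$. Also $w_0(y,y)=\kappa q(y)$.

**(c)** For $u\le3/4$ and $t>0$,
$$\Pi_u([u-t,u+t]\setminus\{0\})\le Cq(u)t,\qquad \Pi_u(\{0\})\le Cq(u)u\Lambda(u).$$
The measure $\rho^{-1}|\Pi_u-\Pi_{0,u}|$ satisfies the same bounds. In particular, $P-P_0$ has total variation $O(\rho)$.

Properties (a) and (b) follow directly from the formulas. For (c) with $t\le1/8$, use $w(u,v)\le Cq(u)q(v)/q(u+t)$ and $\int_{(u-t)_+}^{u+t}q\le Ctq(u+t)$. For $t>1/8$, use $w(u,v)\le Cq(u)q(v)$ and the formula for the atom at $1$.

The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) give events $\Omega_n$, with probability tending to one, on which
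$$|(\mathbb P_n-P)(B)|\le C\varepsilon_n\bigl(\sqrt{P(B)}+\varepsilon_n\bigr)\quad\text{for all products $B$ of two intervals.}\tag{4}$$
By integration, (4) also bounds $\mathbb P_n-P$ on mixtures of indicators of rectangles.

Extend $H$ by $H(u)=u$ outside $[0,1]$, and put
$$D(u)=H(u)-u,\qquad \delta(y)=H^{-1}(y)-y.$$
The graphs of $H$ and $H^{-1}$ are reflections of each other. Hence $\|D\|=\|\delta\|$, and the suprema of $\pm D$ and $\mp\delta$ over an interval bound each other once the interval is enlarged by $2\|D\|$.

In Lemmas 1–4 we fix, for each $n$, an arbitrary sample in $\Omega_n$ and an arbitrary maximizer. These lemmas are therefore deterministic, and they also apply along subsequences. A sequence $m=m_n$ is called *admissible* if $m\to0$ and $m\ge\max(\|D\|,c_0\gamma_n)$.

### 6.2 A preliminary bound

**Lemma 1.** *(i) $\|D\|\to0$.*

*(ii) If $m$ is admissible and $y=y_n\in(0,1)$ satisfies $|\delta(y)|\ge m/2$, then $m=O(r(y))$ and $m=o(d(y))$.*

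*Proof.* (i) We use the argument of Jewell (1982), as does Groeneboom (2024a). Integrating (2) gives $\mathbb P_n\{(V-U)/(H(V)-H(U))\}\le1$. Let $\mu$ be a weak limit point of $dH$ on $[0,1]$, and put $t=\mu([U,V])/(V-U)$. Since $\mathbb P_n\to P_0$ weakly, lower semicontinuity gives $P_0(1/t)\le1$. But $P_0t=1$, so $t=1$ almost surely by Jensen's inequality. As $w_0>0$ near the diagonal, $\mu$ is Lebesgue measure.

(ii) Put $s=y+m$, $l=mq(s)\ge cm$ and $N=(0,1)\cap[y-6m,y+6m]$. Write $T=T_1+T_2$, where $T_1$ is the contribution of the observations with both endpoints in $N$. By (c) and (4),
$$\int_0^1T_1(H^{-1}(t))\,dt=\mathbb P_n(N\times N)\le Cml.$$
So every subinterval of $(0,1)$ of length $m/8$ contains a $t$ for which $x=H^{-1}(t)$ satisfies $T_2(x)\ge1-Cl$.

If $\delta(y)\le-m/2$, take such a $t$ in $(y-m/8,y)$ and put $I=[x,x+m/8)$. Then $D\ge m/4$ on $I$. If $\delta(y)\ge m/2$, take $t$ in $(y,y+m/8)$ and put $I=[x-m/8,x)$. Then $D\le-m/4$ on $I$.

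Below, upper signs refer to the first case and lower signs to the second. In both cases $I=[x_1,x_2)\subset[y-2m,y+2m]$ and $\int_IQ'\asymp l$. Also $u\pm m/4\asymp s$ on $I$. Since $T_2\le1$,
$$\pm\{T_2(x_2)-T_2(x_1)\}\le Cl.\tag{5}$$
The difference in braces is $n^{-1}$ times the sum of $1/\{H(v)-H(u)\}$ over the observations with one endpoint $u\in I$ and the other endpoint $v\notin N$.

Consider first $v\ne0$. Both $1/\{H(v)-H(u)\}$ and $1/(v-u)$ equal $1/(v-y)+O(m/(v-y)^2)$. On the set in question, $1/(v-y)$ and $m/(v-y)^2$ are signed mixtures of indicators of rectangles of probability $O(lt)$, with weight $O(t^{-2})\,dt$ for $t>6m$. By (4) and (c), these observations contribute
$$\int_I\int_{v\notin N,\,v\ne0}\frac{\Pi_u(dv)}{v-u}\,du+O(l)=\kappa\Lambda(s)\int_IQ'+O(l).$$
For the last equality, (a) shows that if $y>6m$ the inner integral is $Q'(u)$ times
$$K\bigl(Q(y+6m)-Q(u)\bigr)-K\bigl(Q(u)-Q(y-6m)\bigr)+K(Q(u)).$$
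The first two arguments are both of order $l$, and $u\asymp s$. If $y\le6m$, only the first term is present, and its argument is of order $Q_0(s)$.

For $v=0$, the term $-1/H(u)$ is bounded by $-1/(u\pm m/4)$, from below in the first case and from above in the second. This bound is monotone in $u$ and of size $O(1/s)$, and $P(\{0\}\times I)\le Cls\log n$. By (4), replacing $\mathbb P_n$ by $P$ costs $O(\gamma_n\sqrt{l/s}+\varepsilon_n^2/s)=O(l)$. Since $u|\log(u/s)|=O(s)$ on $I$, the resulting integral is
$$-\kappa\Lambda(s)\int_I\frac{u\,Q'(u)}{u\pm m/4}\,du+O(l).$$

Inserting both contributions in (5) gives $m\Lambda(s)\le Cs$. As $m\to0$, this forces $s/m\to\infty$. So $s\sim y$, and (ii) follows. ∎

### 6.3 An equation in the upper half-plane

For $z=y+i\eta$ with $\eta>0$, let $f(u)=1/(u-z)$ and define
$$h(z)=\frac1\pi\int\delta(u)\operatorname{Im}f(u)\,du,\qquad k(z)=-\frac1\pi\int D(u)\operatorname{Im}f(H(u))\,du.$$
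So $h$ is the harmonic extension of $\delta$. We write $h_y,h_\eta$ for its partial derivatives.

Fubini's theorem, applied to $\phi(H(u))-\phi(u)=\int\phi'(t)(1_{\{u\ge H^{-1}(t)\}}-1_{\{u\ge t\}})\,dt$, gives
$$\int(\phi\circ H-\phi)=-\int\delta\phi',\qquad -\int D\cdot(\phi\circ H)=\int\delta\phi-\frac12\int\delta^2\phi'.\tag{6}$$
With $\psi=f\circ H-f$ and $m\ge\|D\|$, it follows that
$$\Delta:=\int\psi=\pi(h_\eta+ih_y),\qquad |k|\le m(1+h_y),\qquad k=h+O(m^2/\eta).\tag{7}$$

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/8,1/8]$ and to $0$ outside $(-1/4,1/4)$. For $0<y<1$ put
$$\phi_z(u)=\chi\Bigl(\frac{u-y}{d(y)}\Bigr)\operatorname{Im}f(u),\qquad \xi(z)=\frac{(\mathbb P_n-P)[\phi_z](U,V)}{\pi^2\kappa q(y)}.$$
From now on, $d,r,q,\Lambda$ without an argument are evaluated at $y$.

**Lemma 2.** *Fix $A\ge1$ and let $m$ be admissible. If $m\le d/16$ and $m/A\le\eta\le\min(Ar,d/4)$, then*
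$$h_\eta(1+h_y)=\frac{k}{\pi r}+\xi+O(R),\tag{8}$$
*where*
$$R=\frac md\log^2\frac d\eta+\frac{\varepsilon_n}\eta\Bigl(\sqrt{\frac m\eta}+\sqrt{\frac\eta r}\Bigr)+\frac m{\eta\log^2n}.$$
*Moreover, $\xi=O(\varepsilon_n/\eta)$ whenever $\gamma_n/A\le\eta\le\min(Ar,d/4)$. The constants depend only on $A$ and the model.*

*Proof.* Write $\phi=\phi_z$, $\Psi=\phi\circ H-\phi$, $L=\log(d/\eta)$ and
$$F(u,v)=[\phi](H(u),H(v))-[\phi](u,v).$$
Equation (3) says that
$$-PF=(\mathbb P_n-P)[\phi]+(\mathbb P_n-P)F.\tag{9}$$

Let $W=\{|u-y|\le d/2\}$. Both $\phi$ and $\phi\circ H$ vanish outside $W'=\{|u-y|\le5d/16\}$. We have
$$|f\circ H|\le C|f|,\qquad |\psi|+|\Psi|\le Cm|f|^2,\qquad \int\phi\circ H\le C.$$
The function $\operatorname{Im}f-\phi$ has $j$th derivative $O(d^{-1-j})$, and its composition with $H$ has integral $O(\eta/d)$.

*Step 1: the integral $P_0F$.* On $W^2$,
$$F=-\operatorname{Im}\{\psi(u)f(v)+f(u)\psi(v)+\psi(u)\psi(v)\}+O(m/d^3).\tag{10}$$
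For $u\in W'$ and $v\notin W$ we have $|H(u)-H(v)|\ge|u-v|/3$ and
$$F=\frac{\Psi(u)}{u-v}-\frac{\phi(H(u))\{D(u)-D(v)\}}{(u-v)\{H(u)-H(v)\}}.\tag{11}$$
Apart from the symmetric case, $F$ vanishes elsewhere.

By (c), the last term of (11) contributes $O(mq/d)$ on $v\neq0$. At $v=0$ it contributes
$$-\int\phi(H(u))D(u)\frac{q(u)K(Q_0(u))}{H(u)}\,du=\frac{\pi\kappa q}{r}\,k+O(mqL/d).$$
Here we used that the fraction in the integral equals $(\kappa q/r)\{1+O(|u-z|/d+1/\Lambda)\}$, and that $\eta\le Ar$.

By (a), the first term of (11) contributes
$$\int_W\Psi(u)\ \mathrm{p.v.}\!\int_W\frac{w_0(u,v)}{v-u}\,dv\,du.$$
By (b), the inner integral has $L^1(W)$ norm $O(qd)$. So $\Psi$ may be replaced by $\operatorname{Im}\psi$ at cost $O(mq/d)$. Adding the contribution of (10), we obtain
$$-\operatorname{Im}\Bigl\{\int_W\psi(u)b(u)\,du+\frac12\iint_{W^2}\psi(u)\psi(v)w_0(u,v)\,du\,dv\Bigr\}+O(mq/d),$$
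where
$$b(u)=\mathrm{p.v.}\!\int_W\Bigl(f(v)-\frac1{v-u}\Bigr)w_0(u,v)\,dv.$$

The factor in parentheses equals $(z-u)f(v)/(v-u)$. So, by (b), replacing $w_0(u,v)$ by $w_0(u,u)$ changes $b(u)$ by $O(q|u-z|L/d)$. Also $\int_Wf=i\pi+O(\eta/d)$, and $\mathrm{p.v.}\!\int_Wdv/(v-u)=O(|u-y|/d)$ for $u\in W'$. Hence
$$b(u)=i\pi\kappa q+O(q|u-z|L/d)\ \text{ on }W',\qquad \int_{W\setminus W'}|b|\le CqdL.$$
It follows that $\int_W\psi b=i\pi\kappa q\Delta+O(mqL^2/d)$. By (b), the double integral is $\kappa q\Delta^2+O(mqL/d)$. Since $\operatorname{Im}(i\pi\Delta+\Delta^2/2)=\pi^2h_\eta(1+h_y)$, we conclude that
$$-P_0F=\pi^2\kappa q\Bigl\{h_\eta(1+h_y)-\frac k{\pi r}\Bigr\}+O(mqL^2/d).$$

*Step 2: from $P_0$ to $P$.* Take absolute values in (10) and (11), and use (b), (c) and $L+\Lambda\le C\log n$. This gives $|(P-P_0)F|\le C\rho qm(\log n)/\eta$.

*Step 3: the empirical terms.* Let
$$\Phi(s,t)=\partial_s\partial_t[\phi](s,t)=\frac{\phi'(s)+\phi'(t)-2[\phi](s,t)}{(s-t)^2}.$$
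From $|\phi^{(j)}|\le C|f|^{1+j}$ for $j\le3$, we get $|\Phi(s,t)|\le C|f(s)|^2|f(t)|^2$. To see this, use the third derivative if $|s-t|\le|s-z|/2$, and the displayed formula otherwise. Moreover, $\Phi$ vanishes unless $s$ or $t$ is within $d/4$ of $y$.

With $\iota_s(u)=1_{\{u\ge s\}}-1_{\{u\ge y\}}$ we have
$$[\phi](u,v)=\iint\Phi(s,t)\,\iota_s(u)\iota_t(v)\,ds\,dt.$$
Up to sign, $\iota_s$ and $\iota_s\circ H$ are indicators of intervals within distance $|s-y|+m$ of $y$. Their difference is a sum of two signed indicators of intervals in the same region, each of length at most $m$.

Put $l(s)=|s-z|$ if $|s-y|\le d/4$, and $l(s)=\Lambda|s-z|$ otherwise. By (b) and (c), the rectangles that occur have probability at most $Cql(s)l(t)$. For the difference $\iota_s\circ H-\iota_s$, we may replace $l(s)$ by $m$ when $|s-y|\le d/4$. The integral $\int|f|^2\sqrt l$ is $O(\eta^{-1/2})$, and it becomes $O(\sqrt m/\eta+r^{-1/2})$ after this replacement. So (4) yields
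$$|(\mathbb P_n-P)[\phi]|\le C\frac{\varepsilon_n\sqrt q}\eta+C\frac{\varepsilon_n^2}{\eta^2},$$
$$|(\mathbb P_n-P)F|\le C\frac{\varepsilon_n\sqrt q}\eta\Bigl(\sqrt{\frac m\eta}+\sqrt{\frac\eta r}\Bigr)+C\frac{\varepsilon_n^2}{\eta^2}.$$
Since $q\ge c$, the first inequality gives the bound for $\xi$. For (8), insert the three steps in (9) and note that $\varepsilon_n/\eta\le C\sqrt{m/\eta}$. ∎

### 6.4 Linearization

For $\eta$ of order $m$, equation (8) is nonlinear, but its random term is negligible.

**Lemma 3.** *Let $m$ be admissible and $y=y_n\in(0,1)$.*

*(i) If $m/r\to0$, then $\delta(y)=h(y+iAm)+o(m)$, uniformly for $A$ in compact subsets of $(0,\infty)$.*

*(ii) If $|\delta(y)|/m\to1$, then $m/r\to0$.*

*Proof.* In both cases $m=o(d)$, and we may assume that $m/r\to\lambda<\infty$. In case (ii) this follows from Lemma 1.

The functions $\delta_n(t)=\delta(y+mt)/m$ are bounded by $1$, and $t+\delta_n(t)$ is nondecreasing. By Helly's theorem, a subsequence converges to some $\delta^*$ at its continuity points. Let $h^*$ be the harmonic extension of $\delta^*$, and define $k^*$ from $\delta^*$ by the second formula in (6). Dominated convergence in (7) and (8) gives
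$$h^*_\eta(1+h^*_y)=\lambda k^*/\pi,\qquad |k^*|\le1+h_y^*$$
on the upper half-plane.

With the positive measure $\mu=dt+d\delta^*$, we have $\pi(1+h^*_y)=\int\operatorname{Im}f\,d\mu>0$. Hence $|h^*_\eta|\le\lambda/\pi$, and $h^*(\cdot+i\eta)$ converges uniformly as $\eta\downarrow0$. So $\delta^*$ is continuous, and $\delta_n(0)\to\delta^*(0)$. If $\lambda=0$, then $h^*(iA)=\delta^*(0)$ for all $A$, which proves (i).

By continuity of $\delta^*$ we have $\pi k^*=\int\delta^*\operatorname{Im}f\,d\mu$. Therefore
$$h^*_\eta=\frac\lambda\pi\,\frac{\int\delta^*\operatorname{Im}f\,d\mu}{\int\operatorname{Im}f\,d\mu}.$$
If $\delta^*(0)=1$, then $\mu([-t,0])\ge t$ for all $t>0$. If $\delta^*(0)=-1$, then $\mu([0,t])\ge t$. In either case the denominator at $z=i\eta$ is at least $\pi/2$, while the part coming from outside any neighborhood of $0$ tends to zero as $\eta\downarrow0$. Thus $h^*_\eta(i\eta)\to\lambda\delta^*(0)/\pi$. Since $h^*(i0+)=\delta^*(0)=\pm1$ and $|h^*|\le1$, we must have $\lambda=0$. ∎

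Now define the empirical process
$$X(y,\eta)=-\int_\eta^{r/4}\xi(y+it)\,dt,$$
which does not involve the MLE.

**Lemma 4.** *Let $m$ be admissible, and let $y=y_n$ and $\eta=\eta_n$ satisfy $m/r\to0$ and $m\le\eta\le r/4$. Then*
$$h(y+i\eta)=X(y,\eta)+o(m),\qquad \delta(y)=X(y,m)+o(m).$$

*Proof.* The second assertion follows from the first and Lemma 3(i). By (7), (8) and $|h_y|+|h_\eta|\le Cm/\eta$, we have
$$h_\eta=\frac h{\pi r}+\xi+O(R+m^2/\eta^2),\qquad m\le\eta\le\min(Ar,d/4).\tag{12}$$
We claim that
$$h(y+i\theta r)=o(m)\quad\text{for each fixed }\theta\in(0,1/4].\tag{13}$$

Assume (13), and pass to a subsequence along which $\eta/r$ converges. If the limit is positive, both $h(y+i\eta)$ and $X(y,\eta)$ are $o(m)$. If it is zero, fix $B>1$. By Lemma 3(i) and the bound for $\xi$, replacing $\eta$ by $\max(\eta,Bm)$ changes $h$ and $X$ by $o(m)$. Integrating (12), with $A=1$, from there to $\theta r$ gives
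$$|h(y+i\eta)-X(y,\eta)|\le Cm\{B^{-1}+\theta\log^2\theta\}+o(m).$$
Letting $B\to\infty$ and $\theta\to0$ proves the lemma. It remains to prove (13).

*Points approaching the boundary.* If $d\to0$, then $\Lambda\to\infty$. For every fixed $A$, (12) then reads $h_\eta=h/(\pi r)+o(m/r)$ on $[\theta r,Ar]$. Solving this equation and using $|h(y+iAr)|\le m$ gives
$$|h(y+i\theta r)|\le e^{-(A-\theta)/\pi}m+o(m).$$
As $A$ is arbitrary, (13) follows.

*Interior points.* It suffices to show that every weak-$*$ limit point $\zeta$ of $\delta/m$ in $L^\infty$ vanishes. Let $\bar h$ be the harmonic extension of $\zeta$. Dividing (12) by $m$ and passing to the limit at a fixed point, we find for all $y\in(0,1)$ that
$$\Bigl|\bar h_\eta-\frac{\bar h}{\pi r}\Bigr|\le\frac{C_A}d\log^2\frac d\eta,\qquad 0<\eta\le\min(Ar,d/4).\tag{14}$$
So $\zeta$ has a version that is continuous on $(0,1)$, with $|\zeta(y)-\bar h(y+i\theta r)|\le C\theta\log^2\theta$.

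The boundary argument above, applied to (14), shows that $\bar h(y+i\theta r)\to0$ as $d(y)\to0$. Hence $\zeta$ is continuous on $[0,1]$ if we put $\zeta(0)=\zeta(1)=0$.

Locally uniformly in $y$, (14) gives $\bar h_\eta=O(\log^2\eta)$ as $\eta\downarrow0$. The gradient estimate for harmonic functions then gives $\bar h_{y\eta}=O(\eta^{-1}\log^2\eta)$, so that $\bar h_y=O(|\log\eta|^3)$. In particular, $\zeta$ is locally Hölder of order $3/4$ in $(0,1)$.

Let $\phi$ be smooth with compact support in $(0,1)$. By (3), (4) and the rectangle representation in the proof of Lemma 2,
$$P\{[\phi](H(U),H(V))-[\phi](U,V)\}=O(\varepsilon_n)=o(m).$$
By (6), $D/m\to-\zeta$ weak-$*$. A first-order Taylor expansion therefore gives
$$\iint\zeta(u)\,\partial_u[\phi](u,v)\,\Pi_0(du,dv)=0.$$
Here $\partial_u[\phi]=\{\phi'(u)-[\phi](u,v)\}/(u-v)$. The term with $\phi'(u)$ has principal value zero by (a). Symmetrizing the other term, we get
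$$P_0\{[\zeta][\phi]\}=0.$$

By mollification and dominated convergence, this extends to compactly supported $\phi$ that are Hölder of order $3/4$. Take $\phi=(\zeta-s)_+$ with $s>0$. Then $[\zeta][\phi]\ge[\phi]^2$, and $w_0>0$ near the diagonal. So $\phi$ is constant, and hence zero. Thus $\zeta\le0$, and in the same way $\zeta\ge0$. ∎

### 6.5 Proof of Theorem 1

The next lemma is the usual comparison of a logarithmically correlated vector with a branching random walk; see, for example, Bramson and Zeitouni (2012).

**Lemma 5.** *Let $\sigma>0$, and for each $b$ let $(Z_1,\dots,Z_b)$ be a centered Gaussian vector. Suppose that, as $b\to\infty$, $\mathbb E(Z_i-Z_j)^2\ge2\sigma^2\log|i-j|-o(\log b)$ uniformly in $i\ne j$. Then $\mathbb E\max_j Z_j\ge(\sqrt2\sigma-o(1))\log b$.*

*Proof.* Fix $L\ge3$ and let $p=\lfloor b^{1/L}/2\rfloor$. Keep only the indices $1+\sum_{l=1}^{L-2}i_l(2p)^{L-l}$ with $0\le i_l<p$. Two of them whose digits first differ at place $l$ are at distance at least $(2p)^{L-l}/2$. For large $b$, the corresponding increment therefore has variance at least $2\sigma^2(L-l-1)\log p$.

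This is the increment variance of a $p$-ary branching random walk with $L-2$ generations and $N(0,\sigma^2\log p)$ steps. Following the largest step in each generation shows that its expected maximum is at least $(L-2)(\sqrt2\sigma-o(1))\log p$. Apply the Sudakov–Fernique inequality and let $L\to\infty$. ∎

*Variances.* We have $X(y,\eta)=-(\mathbb P_n-P)[\Gamma]/(\pi^2\kappa q)$, where
$$\Gamma(u)=\chi\Bigl(\frac{u-y}d\Bigr)\Gamma_{\eta,r/4}(u-y),\qquad \Gamma_{\eta,\eta'}(t)=\frac12\log\frac{t^2+\eta'^2}{t^2+\eta^2}.$$
Note that $P[\Gamma]=0$ and $|[\Gamma]|\le C/\eta$. Put
$$\mathcal E(\phi)=\iint_{u<v}[\phi]^2\,du\,dv=\frac12\int|\omega||\hat\phi(\omega)|^2d\omega\le\pi\|\phi\|_2\|\phi'\|_2.$$
The Fourier transform of $\Gamma_{\eta,\eta'}$ is $\pi(e^{-\eta|\omega|}-e^{-\eta'|\omega|})/|\omega|$. Hence, for $\eta\le t\le\eta'$,
$$\mathcal E(\Gamma_{\eta,\eta'})=\pi^2\log\frac{\eta'}\eta+O(1),\qquad \mathcal E\bigl(\Gamma_{\eta,\eta'}-\Gamma_{\eta,\eta'}(\cdot-t)\bigr)=2\pi^2\log\frac t\eta+O(1).\tag{15}$$
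The cutoff $\chi$ changes the function by one with $\mathcal E=O(1)$. So does a change of $\eta'$ by a bounded factor.

For $c\gamma_n\le\eta\le r/4$ we also have
$$\int_{u<v}[\Gamma]^2\,\bigl|dP-\kappa q\,du\,dv\bigr|\le Cq.\tag{16}$$
Indeed, $\Gamma$ is a Lipschitz function of $\log|u-y|$, with a fixed constant. So on $W^2$ the Lipschitz part of (b) contributes at most
$$\frac{Cq}d\iint_{|s|,|t|\le d}\frac{\log^2|s/t|}{(s-t)^2}\,(|s|+|t|)\,ds\,dt\le Cq.$$
The difference $w-w_0$ contributes $O(\rho q\log n)$. Outside $W^2$, (c) gives the bound $C(q\Lambda/d)\int\Gamma^2\le Cq$, because $\int\Gamma^2\le Cr$.

*Upper bound.* Let $\sigma(y)=1/(\pi\sqrt{2\kappa q(y)})$, so that $\sup\sigma=c_0$. By (15) and (16), $P[\Gamma]^2\le(\frac12+o(1))\pi^2\kappa q\log n$. Bernstein's inequality then gives, uniformly for $c\gamma_n\le\eta\le r/4$,
$$\Pr\{|X(y,\eta)|>(1+\tau)\sigma(y)\gamma_n\}\le n^{-(1+\tau)^2/2+o(1)}.$$
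Apply this to the $O(\sqrt n\log n)$ such pairs with $y\in n^{-1/2}\mathbb Z$ and $\eta=2^{-j}r(y)$.

On $\Omega_n$ we have $|\partial_\eta X|\le C\varepsilon_n/\eta$ and $|\partial_yX|\le C\varepsilon_n(\log n)/\eta$. For the second bound, note that $\eta\,\partial_y\phi_z$ satisfies the bounds used for $\phi_z$ in Step 3 of Lemma 2. So passing to a neighboring grid point costs $O(\varepsilon_n)$. With probability tending to one, therefore,
$$|X(y,\eta)|\le(1+\tau)\sigma(y)\gamma_n+C\varepsilon_n\quad\text{whenever }c_0\gamma_n\le\eta\le r(y)/4.\tag{17}$$

Suppose that for infinitely many $n$ there is a sample in $\Omega_n$ satisfying (17) and $\|D\|\ge(1+2\tau)c_0\gamma_n$. By Lemma 1(i), $m=\|D\|$ is admissible along this sequence. Choose $y_n$ with $|\delta(y_n)|/m\to1$. Lemmas 3(ii) and 4, together with (17), give $m\le(1+\tau)c_0\gamma_n+o(m)$, a contradiction. This proves the upper bound on the whole line.

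On events with probability tending to one, we may now take $m=2c_0\gamma_n$. Since Lemma 4 holds for arbitrary sequences, it holds uniformly for $y$ in compact subsets of $(0,1)$. With (17), the continuity of $\sigma$ and the relation between $D$ and $\delta$, this gives the upper bound $c(J)$ for $J\subset(0,1)$.

*Lower bound.* Fix $y_*$ in the interior of $G_0(J)$ and $0<\tau<1/4$. Put $\eta=n^{\tau-1/2}$, $b=\lfloor n^{1/2-2\tau}\rfloor$ and $y_j=y_*+j\eta$ for $1\le j\le b$. Let $\Gamma_j$ correspond to $(y_j,\eta)$, and put $Z_j=\sqrt n(\mathbb P_n-P)[\Gamma_j]$. By (15) and (16), $\operatorname{var}Z_j\asymp\log n$ and
$$\mathbb E(Z_i-Z_j)^2=2\pi^2\kappa q(y_*)\log|i-j|+O(\sqrt{\log n}),\qquad i\ne j.$$

We use Proposition 2.1 of Chernozhukov et al. (2017). It concerns i.i.d. centered vectors in $\mathbb R^b$ whose coordinates $Y$ satisfy $\mathbb EY^2\ge1$, $\mathbb E|Y|^{2+l}\le B^l$ for $l=1,2$, and $\mathbb Ee^{|Y|/B}\le2$. It states that rectangle probabilities for the normalized sum and for the Gaussian vector with the same covariance differ by at most $C\{B^2\log^7(bn)/n\}^{1/6}$. We can take $B=C(\log n)/\eta$, and then this bound tends to zero.

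The maximum of the Gaussian vector has variance $O(\log n)$, and Lemma 5 bounds its mean from below. So for either sign,
$$\max_j\pm X(y_j,\eta)\ge\{(1-4\tau)\sigma(y_*)-o_p(1)\}\gamma_n.$$
By Lemma 4, the same holds for $\pm h(y_j+i\eta)$. This is an average of $\pm\delta$ that gives weight $o(1)$ to the complement of any fixed neighborhood of $y_*$. Hence the supremum of $\pm\delta$ over such a neighborhood obeys the same lower bound.

Letting $\tau\downarrow0$ and varying $y_*$ gives the lower bound $c(J)$ for both one-sided suprema. Varying $J$ gives the lower bound $c_0$. ∎

### 6.6 Proof of Theorem 2

Fix $x_*$ in the interior of $J$, and put $g_*=g_0(x_*)$. Fix a small $\tau>0$ and a large integer $b$.

*The prior.* Let $\mathcal V$ be the finite-dimensional space of continuous functions that vanish outside $[-2b,2b]$, are constant on each $C_j=[j,j+\frac12]$, $j\in\mathbb Z$, and are linear in between. A *cell* is an increasing affine image of $[-3b,3b]$. Its *children* are the images of $C_1,\dots,C_b$ and $C_{2b}$.

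Start with a root cell of length $n^{-\tau}$ at distance $o(1)$ from $x_*$. Consider it together with all its descendants of length at least $n^{\tau-1/2}$. The number of generations is asymptotic to
$$(\tfrac12-2\tau)\log n/\log(12b).\tag{18}$$
For these cells $\nu$, take independent $\theta_\nu$, uniform on a fixed ball $B\subset\mathcal V$ centered at $0$. Transport each $\theta_\nu$ to $\nu$ by the affine map, and put
$$G_\theta=G_0+n^{-1/2}\sum_\nu\theta_\nu.$$
The perturbation is supported near $x_*$ and has derivative $O(n^{-\tau})$. So $G_\theta\in\mathcal G_n$ for large $n$.

*Splitting the experiment.* We may give the statistician a Poisson number of observations with mean $N=n+n^{2/3}$, since this number exceeds $n$ with probability tending to one. The intervals $I=(s-e,s]$ then form a Poisson process with intensity $NG_\theta(I)\,\mu(dI)$. Here $\mu(dI)=e^{-1}dF_E(e)\,ds$, and $G_\theta(I)$ denotes the increment over $I$.

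Define weights $a_\nu(I)$ as follows.

- If both endpoints of $I$ are in $\nu$, but not in the same child, put $a_\nu(I)=1-\tau$.
- If one endpoint is in the middle two thirds of $\nu$ and the other is outside $\nu$, put $a_\nu(I)=\frac\tau{10}\{|\nu|/\min(|I|,1)\}^{1/2}$.
- Otherwise put $a_\nu(I)=0$. In this case $\theta_\nu(I)=0$.

For given $I$, the first case occurs for at most one cell. In the second case $|\nu|\le6\min(|I|,1)$, and each endpoint lies in at most one cell per generation. Summing two geometric series shows that $\sum_\nu a_\nu\le1$.

Since $G_0(I)\ge c\min(|I|,1)$ whenever $a_\nu(I)>0$, we also have
$$n^{-1/2}|\theta_\nu(I)|\le Cn^{-\tau}a_\nu(I)G_0(I).\tag{19}$$
The observed process is therefore the superposition of independent Poisson processes with intensities
$$N\{a_\nu(I)G_0(I)+n^{-1/2}\theta_\nu(I)\}\,\mu(dI),$$
and one further process that does not depend on $\theta$. We reveal all these processes, which can only help the statistician. The $\theta_\nu$ are then independent under the posterior distribution as well.

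*A single cell.* By rescaling and dominated convergence, uniformly in $\nu$,
$$\frac Nn\int\frac{\theta(I)^2}{a_\nu(I)G_0(I)}\,\mu(dI)\ \to\ \mathcal I(\theta),\qquad\theta\in\mathcal V.$$
Intervals longer than $1$ contribute only $O(|\nu|^{1/2})$. The limit $\mathcal I$ is a positive definite quadratic form, and the two kinds of weights give
$$\mathcal I(\theta)\le\frac\kappa{g_*}\Bigl\{\frac{\mathcal E(\theta)}{1-\tau}+\frac{C\|\theta\|_2^2}{\tau b}\Bigr\},\tag{20}$$
with $C$ independent of $b$.

By (19), we can expand the logarithm in the Poisson likelihood. The log likelihood ratio of $\theta$ against $0$ is $\mathcal I(\hat\theta_\nu,\theta)-\frac12\mathcal I(\theta)+o_p(1)$, uniformly on $B$, where the statistic $\hat\theta_\nu\in\mathcal V$ represents the linear term. By the central limit theorem for Poisson integrals, $\hat\theta_\nu-\theta_\nu$ converges in law to $Z\sim N(0,\mathcal I^{-1})$, independent of $\theta_\nu$. Both statements hold along every sequence of cells.

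Let $Z_j$ be the value of $Z$ on $C_j$. For $1\le i<j\le b$, put $t=j-i$. Let $\psi\in\mathcal V$ have the value $\log_+\{t/(1+|l|)\}$ on $C_l$. The bound $\mathcal E(\phi)\le\pi\|\phi\|_2\|\phi'\|_2$, applied separately at the scales $1$ and $t$, gives $\mathcal E(\psi-\Gamma_{1,t})=O(1)$.

The function $\theta=\psi(\cdot-i)-\psi(\cdot-j)$ belongs to $\mathcal V$, and its values on $C_i$ and $C_j$ differ by $2\log t$. It satisfies $\|\theta\|_2^2\le Cb$ and, by (15), $\mathcal E(\theta)=2\pi^2\log t+O(\sqrt{\log b})$. The Cauchy–Schwarz inequality and (20) give
$$\operatorname{var}(Z_i-Z_j)\ge(1-\tau)\frac{2g_*}{\pi^2\kappa}\log t-o(\log b).$$
By Lemma 5 we can fix $b$ so large that
$$\mathbb E\max_{1\le j\le b}Z_j>M:=(1-\tau)\frac{\sqrt{2g_*/\kappa}}\pi\,\log(12b).$$

*Reflection.* We use a version of the symmetry behind Anderson's lemma. Let $p_\nu$ be the posterior density of $\theta_\nu$. Independently for each cell, put $\theta_\nu'=2\hat\theta_\nu-\theta_\nu$ with the Metropolis probability
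$$\min\{1,\ p_\nu(2\hat\theta_\nu-\theta_\nu)/p_\nu(\theta_\nu)\},$$
and put $\theta'_\nu=\theta_\nu$ otherwise. The reflection is an involution that preserves Lebesgue measure. So, given the data, $\theta'$ has the same law as $\theta$.

The quadratic approximation to the log likelihood is symmetric about $\hat\theta_\nu$. Hence $\theta'_\nu-\theta_\nu$ converges in law to $2Z\,1_{\{\theta_\nu+2Z\in B\}}$. Let $Y_\nu$ be the largest value of $\theta'_\nu-\theta_\nu$ on a child of $\nu$. It is bounded, and it is nonnegative because of the child $C_{2b}$. If the fixed ball $B$ is large enough, then $\mathbb EY_\nu\ge2M$ for all cells and all large $n$.

Start at the root and move each time to a child on which $Y_\nu$ is attained. (Such a blockwise greedy search is used for branching random walks by Addario-Berry and Maillard, 2020.) The gains along this path are bounded, and by independence they have conditional means at least $2M$. On the final child, $G_{\theta'}-G_\theta$ equals $n^{-1/2}$ times their sum. By Azuma's inequality and (18),
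$$\Pr\Bigl\{\sup_{\rm root}|G_{\theta'}-G_\theta|>2c\gamma_n\Bigr\}\to1\quad\text{if}\quad c<(1-\tau)(1-4\tau)\frac1\pi\sqrt{\frac{g_*}{2\kappa}}.$$
On this event, no function is within $c\gamma_n$ of both $G_\theta$ and $G_{\theta'}$ on the root. So every ball of radius $c\gamma_n$ in the supremum norm on the root has posterior probability at most $\frac12+o_p(1)$, uniformly in its center.

Finally, carry out the construction with a fixed number $l$ of disjoint roots. The bound $\sum_\nu a_\nu\le1$ is unaffected, and the trees are independent under the posterior. For every estimator, the prior average of $\Pr_G\{\sup_J|\tilde G_n-G|\le c\gamma_n\}$ is then at most $2^{-l}+o(1)$. Since $l$, $\tau$ and $x_*$ are arbitrary, the theorem follows. ∎
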